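# Synthesizing barrier certificates in time exponential only in the inverse margin: global difference-of-convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthesizing a barrier certificate together with its multiplier is a bilinear sum-of-squares problem. Local methods may miss every certificate, and the known global methods have worst-case bounds exponential in the number of parameters. We show that the margin can take the place of this number. Let the coefficient vectors of the barrier and the multiplier range over Euclidean unit balls, and measure the margin by the least eigenvalue of the Gram matrices. If both polynomials have degree at most the degree $d$ of the Gram basis, a deterministic algorithm comes within $\varepsilon$ of the globally best margin in time $2^{O(1/\varepsilon)}$ times a polynomial in the input size. This exponent is optimal under the exponential time hypothesis. Without the degree restriction, we obtain the exponent $O(2^d/\varepsilon^2)$. The reason is that the concave part of the problem has bounded trace in every dimension. For the same reason, the usual local difference-of-convex iteration becomes a global method once its linearization point is randomly perturbed. Finally, for the exact invariant barrier-certificate condition, $O(3^{2/\rho^2})$ validity checks find a certificate whenever the valid parameters contain a ball of radius $\rho$ centred in the unit ball.

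**Keywords:** Barrier certificates; Inductive invariants; Bilinear matrix inequalities; Difference-of-convex programming; Approximation schemes

## 1. Introduction

Hybrid systems couple differential equations with discrete switching. Their safety over unbounded time is commonly proved by exhibiting an inductive invariant. A *barrier certificate* [2] is a function whose zero sub-level set is such an invariant and excludes the unsafe states. For polynomial systems, one fixes a template for this function and searches for its coefficients by sum-of-squares (SOS) programming.

The outcome depends on the condition imposed on the template. The classical convex conditions [2, 3] lead to linear matrix inequalities (LMIs), but they reject valid certificates. Weaker conditions multiply the unknown barrier by a second unknown polynomial. They lead to bilinear matrix inequalities (BMIs) [5, 6], which are NP-hard in general [7].

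Wang, Chen, Xue, Zhan and Katoen [1] formulated a condition that is equivalent to inductive invariance, and solved its BMI encoding by difference-of-convex programming (DCP). Since DCP converges only locally, they recovered completeness by bisecting the space of template parameters. The number of cells can be exponential in the number of parameters, and a full template of degree $k$ in $n$ variables has $\binom{n+k}{k}$ of them. This leaves open *whether the non-convex conditions can be solved with a guarantee of both completeness and efficiency*.

In this paper we give such a guarantee for certificates that hold with a margin. At any one state, the product of barrier and multiplier is non-convex in a single direction of the parameter space. That direction varies with the state, so it cannot be eliminated in advance. However, the dual solution of each DCP sub-problem identifies the few directions that matter at the current point. Either the sub-problem has already found a nearly optimal solution, or the global optimum lies far away along those directions. This yields a search whose size does not depend on the dimension, the number of parameters or the number of constraints.

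Let $R_a$ and $R_s$ bound the Euclidean norms of the coefficient vectors of the barrier and the multiplier. Call the problem *balanced* if both polynomials have degree at most the degree $d$ of the Gram basis. Our contributions are as follows.

- We approximate the globally best margin within $\varepsilon$, deterministically, in time $2^{O(r)}\cdot\mathrm{poly}$. Here $r=R_aR_s/\varepsilon$ for balanced problems and $r=2^d(R_aR_s/\varepsilon)^2$ otherwise (Theorem 4). For fixed degree and norm bounds, synthesis with any fixed positive margin thus takes polynomial time.
- We show that DCP with exactly solved sub-problems and a Gaussian perturbation reaches the same accuracy in $O(r+1)$ iterations, with probability at least $\frac12e^{-4r}$ (Theorem 1). A variant treats balanced problems on boxes with $\ell_1$ bounds on the coefficients (Theorem 2).
- We make the weak completeness theorem of [1] dimension-free. For the exact higher-order condition, $O(3^{2/\rho^2})$ validity checks suffice if a ball of radius $\rho$ centred in the unit ball consists of valid parameters (Theorem 5).
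- We prove that the exponent $1/\varepsilon$ for balanced problems is optimal under the exponential time hypothesis (Theorem 6).

These are worst-case results with large constants. We report no experiments.

*Paper structure.* Section 2 explains the method on an example, and Section 3 collects the preliminaries. Section 4 bounds the concavity of the barrier BMIs. Section 5 analyses the perturbed DCP iteration, and Section 6 gives the deterministic branching algorithms. Section 7 proves the lower bound. Section 8 discusses related work, and Section 9 concludes.

## 2. The approach at a glance

**Example 1.** Let $f$ be a quadratic vector field on the unit ball of $\mathbb R^n$. Suppose that some unit vector $c$, unknown to the algorithm, satisfies
$$\langle c,f(x)\rangle\le\langle c,x\rangle^2-\tfrac14\qquad\text{for }|x|\le1 .$$
The initial and unsafe sets are balls inside the unit ball, on which $\langle c,x\rangle\le-\frac14$ and $\langle c,x\rangle\ge\frac14$ respectively.

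**1) Encode as a BMI.** Put $\mathbf b=(1,x)$. Take the barrier $B=\langle a,\mathbf b\rangle$ and the multiplier $v=\langle s,\mathbf b\rangle$, with $|a|,|s|\le1$. We maximize $\lambda$ subject to SOS proofs that $-B$, $vB-\mathcal L_fB$ and $B$ are at least $\lambda|\mathbf b|^2$ on the initial set, the domain and the unsafe set respectively. By the S-lemma, $B=v=\langle c,x\rangle$ achieves $\lambda=\frac18$ for every $n$.

**2) Decompose.** The only non-linear term is the Gram matrix of $vB$,
$$\tfrac12(as^{\mathsf T}+sa^{\mathsf T})=\tfrac14(a+s)(a+s)^{\mathsf T}-\tfrac14(a-s)(a-s)^{\mathsf T}.$$
DCP linearizes the first term on the right at a point $y$ and solves the resulting convex problem.

**3) Read the dual solution.** The dual solution contains a matrix $Z\succeq0$ of trace at most one. We show that the value of the convex problem falls short of the global optimum by at most $\Delta^{\mathsf T}P\Delta$, where
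$$\Delta=(a^*,s^*)-y,\qquad P=\tfrac14\begin{pmatrix}Z&Z\\Z&Z\end{pmatrix}.$$
The trace of $P$ is at most $\frac12$, whatever $n$ is.

**4) Move the linearization point.** If the shortfall exceeds $\varepsilon$, then $\Delta$ has a large component along a few leading eigenvectors of $P$. Guessing that component decreases $|\Delta|^2$ by a constant multiple of $\varepsilon$ per guessed bit. Since $|\Delta|^2\le2$ at $y=0$, a total of $O(1/\varepsilon)$ bits suffices. With $\varepsilon=\frac1{16}$, a number of convex problems independent of $n$ produces a barrier certificate.

## 3. Mathematical foundations

**Notations.** We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $e_i$ for the standard basis vectors. For matrices, $\langle A,A'\rangle=\operatorname{tr}(A^{\mathsf T}A')$ and $\operatorname{sym}A=\frac12(A+A^{\mathsf T})$. A symmetric matrix-valued function $\mathcal B$ is *psd-convex* if $\langle Z,\mathcal B(\cdot)\rangle$ is convex for every $Z\succeq0$. An affine function plus a sum of terms $p(u)p(u)^{\mathsf T}$, with $p$ affine, is psd-convex. An upper bound on such a function is an LMI, by the Schur complement.

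**SOS polynomials.** Let $\mathbf b_d$ list the monomials of degree at most $d$, starting with $1$. A symmetric matrix $Q$ is a *Gram matrix* of $h$ if $h=\mathbf b_d^{\mathsf T}Q\,\mathbf b_d$. A polynomial of degree at most $2d$ is SOS exactly when it has a Gram matrix $Q\succeq0$.

**Safety verification.** Consider a polynomial system $\dot x=f(x)$ with a domain $X\subseteq\mathbb R^n$, an initial set $X_0\subseteq X$ and an unsafe set $X_u\subseteq X$. All three sets are given by polynomial inequalities. The system is *safe* if no trajectory that starts in $X_0$ and stays in $X$ reaches $X_u$. The Lie derivative of $B$ is $\mathcal L_fB=\langle\nabla B,f\rangle$.

**Definition 1 (Invariant barrier certificate [1]).** Let $X=\mathbb R^n$. A polynomial $B$ is an *invariant barrier certificate* if:

1. (initial) $B\le0$ on $X_0$;
2. (consecution) for all $x$ and $i\ge1$, if $\mathcal L_f^jB(x)=0$ for $0\le j<i$, then $\mathcal L_f^iB(x)\le0$;
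3. (separation) $B>0$ on $X_u$.

Only finitely many orders $i$ matter, and consecution is equivalent to invariance of $\{B\le0\}$ [1, 4]. For any domain $X$, safety follows from conditions 1 and 3 together with $\mathcal L_fB<0$ on $X\cap\{B=0\}$. We then call $B$ a *strict* barrier certificate.

**Probabilistic tools.** If $\xi$ is a centred Gaussian vector with covariance $\Sigma$, then for $\beta>0$,
$$\mathbb E\,e^{-\beta|\Delta-\xi|^2}=\det(I+2\beta\Sigma)^{-1/2}\exp\!\big(-\beta\,\Delta^{\mathsf T}(I+2\beta\Sigma)^{-1}\Delta\big).\tag{1}$$
If $\Sigma$ has unit diagonal and $g$ is the vector of signs of $\xi$, then [10]
$$\mathbb E\,gg^{\mathsf T}=\tfrac2\pi(\arcsin\Sigma_{ij})_{ij}\succeq\tfrac2\pi\Sigma.\tag{2}$$

**Lemma 1 (Growing potential).** *Let $\Psi_0,\Psi_1,\ldots\in[0,1]$ be a random process with $\Psi_0\ge e^{-c}$, and let $T$ be a stopping time. Suppose that, whenever $T>t$, the conditional expectation of $\Psi_{t+1}$ given the past is at least $e^{1/2}\Psi_t$. Then $\Pr[T<\lceil2c+2\rceil]\ge\frac12e^{-c}$.*

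*Proof.* The process $e^{-\min(t,T)/2}\,\Psi_{\min(t,T)}$ is a submartingale. At $t=\lceil2c+2\rceil$, this gives $e^{-c}\le\Pr[T<t]+e^{-c-1}$. ∎

## 4. Barrier-certificate conditions as BMIs of small concavity

### 4.1. The barrier program

Let $B$ and $v$ be linear combinations of two fixed sets of monomials, with coefficient vectors $a$ and $s$. Let $X_0$, $X$ and $X_u$ be defined by inequalities $g^0_\ell\ge0$, $g_\ell\ge0$ and $g^u_\ell\ge0$. With unknown SOS multipliers $\sigma$ of fixed degrees, put
$$h_1=-B-\sum_\ell\sigma^0_\ell g^0_\ell,\qquad h_2=vB-\mathcal L_fB-\sum_\ell\sigma_\ell g_\ell,\qquad h_3=B-\sum_\ell\sigma^u_\ell g^u_\ell .$$
Choose $d_\iota$ so that each summand of $h_\iota$ has degree at most $2d_\iota$, and write $d=d_2$. The problem is *balanced* if $\deg B\le d$ and $\deg v\le d$.

We fix a Gram matrix $G(a,s)$ of the product $vB$.

- In the balanced case, $G=\operatorname{sym}(pq^{\mathsf T})$, where $p$ and $q$ are the coefficient vectors of $B$ and $v$ in the basis $\mathbf b_d$.
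- Otherwise, suppose $\deg v\le d<\deg B$; the opposite case is symmetric. Write $B=\sum_\alpha x^\alpha B_\alpha$ with $\deg x^\alpha\le d-\deg v$ and $\deg B_\alpha\le d$, assigning each monomial of $B$ to one $\alpha$. Then $G=\sum_\alpha\operatorname{sym}(p_\alpha q_\alpha^{\mathsf T})$, where $p_\alpha$ and $q_\alpha$ are the coefficient vectors of $B_\alpha$ and $x^\alpha v$.

Let $w$ collect the Gram matrices of the multipliers $\sigma$, together with linear coordinates for the freedom in choosing a Gram matrix of each $h_\iota$. The Gram matrices $Q_\iota(a,s,w)$ of the $h_\iota$ are then affine, except for the term $G(a,s)$ in $Q_2$. Let $W$ be the set of $w$ with $|w|\le R_w$ whose multiplier blocks are positive semidefinite. The bound $R_w$ will affect running times only through its bit length.

**Definition 2 (Barrier program).** The *barrier program* is
$$\text{maximize }\lambda\quad\text{subject to}\quad Q_\iota(a,s,w)\succeq\lambda I\ \ (\iota=1,2,3),\quad|a|\le R_a,\quad|s|\le R_s,\quad w\in W.\tag{3}$$
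Its optimal value $\lambda^*$ is the *margin*.

A feasible point with $\lambda>0$ gives $B<0$ on $X_0$, $B>0$ on $X_u$ and $\mathcal L_fB<vB$ on $X$. So $B$ is a strict barrier certificate.

Program (3) is the BMI optimization of [1] for the first Lie derivative, with domain constraints allowed. The further constraints in [1] on higher derivatives are not needed when $\lambda>0$. A fixed offset in $h_3$, also used there, changes only the affine part and none of our upper bounds. We return to higher derivatives in Section 6.3.

### 4.2. Difference-of-convex decomposition

**Definition 3 (DC problem).** Let $C$ be a non-empty compact convex set of points $u=(z,z')$, where $z\in\mathbb R^N$ and $|z|\le R$. Let $\mathcal D$ be a non-empty compact convex set of positive semidefinite matrices. Let
$$\mathcal F(u)=\mathcal B^+(u)-\mathcal B^-(z),$$
where $\mathcal B^+$ is quadratic and psd-convex, and $\mathcal B^-$ is a homogeneous quadratic with positive semidefinite values. The *DC problem* is to find
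$$\lambda^*=\max_{u\in C}\Lambda(u),\qquad\Lambda(u)=-\max_{Z\in\mathcal D}\langle Z,\mathcal F(u)\rangle .$$
For $Z\in\mathcal D$, define the matrix $P_Z\succeq0$ by $z^{\mathsf T}P_Zz=\langle Z,\mathcal B^-(z)\rangle$. A number $\kappa>0$ is a *concavity bound* if $\operatorname{tr}P_Z\le\kappa$ for all $Z\in\mathcal D$.

Except in Section 5.3, we take $\mathcal D=\{Z\succeq0:\operatorname{tr}Z=1\}$. Then $\Lambda(u)$ is the largest $\lambda$ with $\mathcal F(u)+\lambda I\preceq0$, and $\kappa$ is a concavity bound exactly when
$$\sum_{i=1}^N\mathcal B^-(e_i)\preceq\kappa I.\tag{4}$$

**Lemma 2 (Concavity of barrier programs).**

1. *A balanced barrier program is a DC problem with $\kappa R^2=R_aR_s$.*
2. *For an unbalanced barrier program and any $\varepsilon>0$, there is a DC problem with $\kappa R^2=2^{d-1}R_a^2R_s^2/\varepsilon$ whose optimal value is at least $\lambda^*-\varepsilon/2$. Every $u\in C$, with $\lambda\le\Lambda(u)$, is feasible for (3).*

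*Proof.* Let $\mathcal F$ be the block-diagonal matrix with blocks $-Q_\iota$.

For part 1, put $z=(a/R_a,s/R_s)$, so that $R^2=2$. Then $G=R_aR_s\operatorname{sym}(\hat p\hat q^{\mathsf T})$, where $\hat p=p/R_a$ and $\hat q=q/R_s$. Hence
$$-G=\tfrac14R_aR_s(\hat p-\hat q)(\hat p-\hat q)^{\mathsf T}-\tfrac14R_aR_s(\hat p+\hat q)(\hat p+\hat q)^{\mathsf T}.$$
Let $\mathcal B^-$ be the subtracted term, placed in the second block. At $z=e_i$, the vector $\hat p+\hat q$ is a standard basis vector. Each standard basis vector arises at most twice, once from $a$ and once from $s$. So (4) holds with $\kappa=R_aR_s/2$.

For part 2, put $\theta=\varepsilon/R_a^2$ and subtract $\frac\theta2\sum_\alpha p_\alpha p_\alpha^{\mathsf T}$ from $Q_2$. This strengthens the constraint. Since $\sum_\alpha|p_\alpha|^2=|a|^2$, it lowers the optimal value by at most $\varepsilon/2$. Moreover,
$$-G+\frac\theta2\sum_\alpha p_\alpha p_\alpha^{\mathsf T}=\frac1{2\theta}\sum_\alpha(q_\alpha-\theta p_\alpha)(q_\alpha-\theta p_\alpha)^{\mathsf T}-\frac1{2\theta}\sum_\alpha q_\alpha q_\alpha^{\mathsf T}.$$
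Take $z=s$, $R=R_s$, and let $\mathcal B^-$ be the subtracted term. The sum in (4) is diagonal. Its entry at a monomial is at most $1/(2\theta)$ times the number of monomial divisors of that monomial, and this number is at most $2^d$. So $\kappa=2^{d-1}/\theta$ is a concavity bound. ∎

**Remark 1 (Hybrid systems and programs).** Condition (4) is checked block by block, so the number of constraints is irrelevant. Suppose each constraint contains at most $t$ products of a template with a multiplier, both of degree at most the Gram degree. The proof of part 1 then gives $\kappa R^2=tR_aR_s$, where $a$ and $s$ now collect the coefficients of all templates and of all multipliers occurring in products. This covers the transition constraints of hybrid automata [1] and the SOS encodings of polynomial loop invariants [23], subject to the same degree condition. The norms $R_a$ and $R_s$ may grow with the number of locations.

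**Remark 2 (Choosing a decomposition).** For a general BMI, the decompositions in [1] have the form $\mathcal B^-(z)=(z\otimes I)^{\mathsf T}M_2(z\otimes I)$, with $M_2$ subject to two LMIs. The left side of (4) is the sum of the diagonal blocks of $M_2$. The decomposition in this family with the least $\kappa$ can therefore be found by one semidefinite program.

## 5. Solving BMI optimizations globally via DCP

Fix a DC problem and a maximizer $u^*$, whose first component is $z^*$.

### 5.1. What a convex sub-problem reveals

Linearizing $\mathcal B^-$ at an arbitrary point $y\in\mathbb R^N$ replaces $\mathcal F$ by
$$\mathcal F_y(u)=\mathcal F(u)+\mathcal B^-(z-y).$$
This function is psd-convex, because $\mathcal B^-(z-y)-\mathcal B^-(z)$ is affine in $z$. It also satisfies $\mathcal F_y\succeq\mathcal F$. For $\tau\ge0$, the *sub-problem at $y$* is
$$\min_{u\in C}\ \max_{Z\in\mathcal D}\ \langle Z,\mathcal F_y(u)\rangle+\tau|z-y|^2.\tag{5}$$
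By the minimax theorem, it has a saddle point $(u^+,Z)$. Put $\lambda^+=-\max_{Z'\in\mathcal D}\langle Z',\mathcal F_y(u^+)\rangle$. Then $\lambda^+\le\Lambda(u^+)$, so every sub-problem produces a feasible solution. For the barrier program, (5) is an LMI problem and $Z$ is its dual solution.

**Lemma 3 (Gap inequality).** *With $P=P_Z$,*
$$\lambda^*-\lambda^+\le(z^*-y)^{\mathsf T}P(z^*-y)+\tau\big(|z^*-y|^2-|z^*-z^+|^2-|z^+-y|^2\big).$$

*Proof.* Let $L(u)$ be the objective of (5) with this $Z$ fixed. The point $u^+$ minimizes $L$ on $C$, and $L(u)-\tau|z|^2$ is convex. Therefore
$$L(u^*)\ge L(u^+)+\tau|z^*-z^+|^2=-\lambda^++\tau|z^+-y|^2+\tau|z^*-z^+|^2 .$$
On the other hand, $\langle Z,\mathcal F(u^*)\rangle\le-\lambda^*$, so
$$L(u^*)\le-\lambda^*+(z^*-y)^{\mathsf T}P(z^*-y)+\tau|z^*-y|^2 .$$
Combining the two inequalities proves the claim. ∎

### 5.2. The perturbed iteration

**Algorithm 1 (Perturbed DCP).** Start from $y_0=0$. For $t=0,1,\ldots$:

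1. Solve (5) at $y_t$ with $\tau=4\kappa$, obtaining $\lambda_t$, $u_t=(z_t,z'_t)$ and $Z_t$.
2. Draw a centred Gaussian vector $\xi_t$ with covariance $\frac{\varepsilon}{8\kappa^2}P_{Z_t}$.
3. Set $y_{t+1}=z_t+\xi_t$.

Without $\xi_t$, this is the local iteration of [1, 8], up to the choice of regularization and starting point.

**Theorem 1 (Global convergence).** *Let $r=\kappa R^2/\varepsilon$, and suppose the sub-problems are solved exactly. With probability at least $\frac12e^{-4r}$, one of the first $\lceil8r+2\rceil$ iterations of Algorithm 1 satisfies $\lambda_t\ge\lambda^*-\varepsilon$.*

*Proof.* Put $\beta=4\kappa/\varepsilon$ and $\Psi_t=\exp(-\beta|z^*-y_t|^2)$, so that $\Psi_0\ge e^{-4r}$. Let $T$ be the first $t$ with $\lambda_t\ge\lambda^*-\varepsilon$. Suppose $T>t$, and write $P=P_{Z_t}$ and $\Delta=z^*-z_t$.

Since $0\preceq P\preceq\kappa I$,
$$(z^*-y_t)^{\mathsf T}P(z^*-y_t)\le2\Delta^{\mathsf T}P\Delta+2\kappa|z_t-y_t|^2 .$$
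Substitute this into Lemma 3, use $\lambda^*-\lambda_t>\varepsilon$, and divide by $\tau=4\kappa$. We obtain
$$|\Delta|^2-\frac{\Delta^{\mathsf T}P\Delta}{2\kappa}\le|z^*-y_t|^2-\frac1\beta.\tag{6}$$

Now apply (1). The covariance $\Sigma$ of $\xi_t$ satisfies $2\beta\Sigma=P/\kappa$, a matrix of trace at most one. Hence
$$\det(I+P/\kappa)\le e,\qquad(I+P/\kappa)^{-1}\preceq I-P/(2\kappa).$$
By (6), the conditional expectation of $\Psi_{t+1}$ is at least $e^{-1/2}\cdot e\cdot\Psi_t$. Lemma 1 with $c=4r$ completes the proof. ∎

Repeating the run $\lceil2e^{4r}\rceil$ times and keeping the best iterate succeeds with probability at least $1-1/e$. By Lemma 2, this applies to every barrier program. In the unbalanced case, we run the DC problem with accuracy $\varepsilon/2$.

### 5.3. Systems on boxes

The constraint $Q_\iota\succeq\lambda I$ means $h_\iota\ge\lambda|\mathbf b_{d_\iota}|^2$. This suits the unit ball. On the cube $[-1,1]^n$, however, the weight $|\mathbf b_{d_\iota}|^2$ grows with $n$, and an additive margin is more natural.

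Let $\lambda^*_\square$ be the optimal value of (3) after two changes. The matrix $\lambda I$ is replaced by $\lambda e_1e_1^{\mathsf T}$, so that $h_\iota-\lambda$ must be SOS. The norm bounds become $|a|_1\le R_a$ and $|s|_1\le R_s$. For an affine template, $|a|_1$ is exactly the maximum of $|B|$ on the cube.

**Theorem 2 (Boxes).** *Suppose $X\subseteq[-1,1]^n$ and the problem is balanced. Let $N$ be the total length of $a$ and $s$, and put $\beta=2\pi R_aR_s/\varepsilon$. There is a randomized iteration that solves $\lceil2\beta\ln(2N)+2\rceil$ convex sub-problems exactly and, with probability at least $\frac12(2N)^{-\beta}$, finds a point with $h_1,h_2,h_3\ge\lambda^*_\square-\varepsilon$ on the cube. If $\lambda^*_\square>\varepsilon$, this point is a strict barrier certificate.*

*Proof.* Let $\mathcal D$ consist of the block-diagonal matrices with blocks $Z_\iota\succeq0$ such that $\sum_\iota(Z_\iota)_{11}=1$ and no diagonal entry of $Z_\iota$ exceeds $(Z_\iota)_{11}$. The resulting DC problem has $\lambda^*\ge\lambda^*_\square$. For $x$ in the cube, $\mathcal D$ contains the matrix whose only non-zero block is $\mathbf b_{d_\iota}(x)\mathbf b_{d_\iota}(x)^{\mathsf T}$. Hence $h_\iota\ge\Lambda(u)$ on the cube.

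Put $z=(a/(2R_a),s/(2R_s))$, so that $|z|_1\le1$, and decompose as in Lemma 2(1). Each diagonal entry of $P_Z$ is $R_aR_s$ times a diagonal entry of $Z$. It is therefore at most $\bar\kappa:=R_aR_s$.

Define $\Phi(\omega)=\ln\big(\frac1N\sum_i\cosh\omega_i\big)$, and start from $\omega_0=0$. At step $t$:

1. Solve (5) at $y_t=\nabla\Phi(\omega_t)$ with $\tau=0$, obtaining $\lambda_t$ and $Z_t$.
2. Raise the diagonal entries of $P_{Z_t}$ to $\bar\kappa$, and let $g$ be the sign vector of a centred Gaussian with this covariance.
3. Set $\omega_{t+1}=\omega_t+\eta g$, where $\eta=\beta^{-1/2}$.

We use the potential
$$\Psi_t=(2N)^{-\beta}\exp\big(\beta\langle z^*,\omega_t\rangle-\beta\Phi(\omega_t)\big).$$
It starts at $(2N)^{-\beta}$. It never exceeds one, because $\Phi(\omega)\ge\max_i|\omega_i|-\ln(2N)$.

Consider the random sign that equals $\pm g_i$ with probability proportional to $e^{\pm(\omega_t)_i}$. Its mean is $\langle y_t,g\rangle$, so Hoeffding's lemma gives
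$$\Phi(\omega_{t+1})\le\Phi(\omega_t)+\eta\langle y_t,g\rangle+\eta^2/2 .$$

Suppose $\lambda_t<\lambda^*-\varepsilon$, and put $\Delta=z^*-y_t$. Lemma 3 and (2) give $\mathbb E\langle\Delta,g\rangle^2\ge2\varepsilon/(\pi\bar\kappa)$. Since $g$ and $-g$ have the same distribution,
$$\frac{\mathbb E\,\Psi_{t+1}}{\Psi_t}\ge e^{-1/2}\,\mathbb E\cosh\big(\sqrt\beta\,\langle\Delta,g\rangle\big)\ge e^{-1/2}\Big(1+\frac{\beta\varepsilon}{\pi\bar\kappa}\Big)=3e^{-1/2}>e^{1/2}.$$
Apply Lemma 1 with $c=\beta\ln(2N)$. ∎

## 6. A dimension-free branching framework

Random search cannot establish that no certificate of a given margin exists. We now give a deterministic algorithm that can.

### 6.1. The branching algorithm

Take $\tau=0$. An *approximate solution* of (5) is a triple $(\lambda^+,u^+,Z)$ with $u^+\in C$, $Z\in\mathcal D$ and
$$\max_{Z'\in\mathcal D}\langle Z',\mathcal F_y(u^+)\rangle\le-\lambda^+\le\min_{u\in C}\langle Z,\mathcal F_y(u)\rangle+\varepsilon/2 .$$
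The first inequality gives $\lambda^+\le\Lambda(u^+)$. Evaluating the second at $u^*$ gives
$$\lambda^*-\lambda^+\le(z^*-y)^{\mathsf T}P_Z(z^*-y)+\varepsilon/2.\tag{7}$$

Choose a rational step length $\eta>0$ with $\varepsilon/(8\kappa)\le\eta^2\le\varepsilon/(4\kappa)$, and put $b_0=\lfloor4R^2/(3\eta^2)\rfloor$.

**Algorithm 2 (Branching).** Call $\mathrm{Search}(0,b_0)$ and return the recorded pair with the largest $\lambda^+$. The procedure $\mathrm{Search}(y,b)$ is as follows.

1. Compute an approximate solution at $y$, and record $(\lambda^+,u^+)$.
2. Find an orthonormal basis $o_1,\ldots,o_N$ and numbers $\mu_1\ge\cdots\ge\mu_N\ge0$ with $P_Z\preceq\sum_i\mu_io_io_i^{\mathsf T}$ and $\sum_i\mu_i\le2\kappa$. An eigendecomposition of $P_Z$ qualifies.
3. For each $1\le k\le\min(b,N)$ and each $\nu\in\mathbb Z^k$ with $|\nu|_1\le3k/2$, call $\mathrm{Search}\big(y+\eta\sum_{i\le k}\nu_io_i,\ b-k\big)$.

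The first half of the next proof adapts an argument of Diakonikolas, Kane and Manurangsi [9] for learning halfspaces.

**Lemma 4 (Progress).** *Suppose $\lambda^+<\lambda^*-\varepsilon$ at $y$, and put $\Delta=z^*-y$. Then there are $k\le N$ and $\nu\in\mathbb Z^k$ with $|\nu|_1\le3k/2$ such that*
$$k\eta^2\le|\Delta|^2\qquad\text{and}\qquad\Big|\Delta-\eta\sum_{i\le k}\nu_io_i\Big|^2\le|\Delta|^2-\tfrac34k\eta^2 .$$

*Proof.* Put $t_k=\sum_{i\le k}\langle\Delta,o_i\rangle^2$ and $\mu_{N+1}=0$. If $t_k<k\eta^2$ for every $k$, then summation by parts gives
$$\Delta^{\mathsf T}P_Z\Delta\le\sum_k(\mu_k-\mu_{k+1})t_k\le\eta^2\sum_k\mu_k\le\varepsilon/2 .$$
This contradicts (7). So $t_k\ge k\eta^2$ for some $k$.

The vector $\delta=(\langle\Delta,o_i\rangle/\eta)_{i\le k}$ then has length at least $\sqrt k$. Let $\nu$ be an integer vector nearest to $\sqrt k\,\delta/|\delta|$. The rounding error has length at most $\sqrt k/2$. Thus $|\nu|\le\frac32\sqrt k$, which gives $|\nu|_1\le3k/2$. Also
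$$|\delta-\nu|^2\le\big(|\delta|-\sqrt k/2\big)^2\le|\delta|^2-\tfrac34k .$$
The components of $\Delta$ along $o_{k+1},\ldots,o_N$ are unchanged by the step, so the claim follows. ∎

**Theorem 3 (Dimension-free global optimization).** *Let $r=\kappa R^2/\varepsilon$. Algorithm 2 solves at most $19^{11r}$ convex sub-problems. It returns $u\in C$ and $\lambda$ with $\lambda^*-\varepsilon\le\lambda\le\Lambda(u)$.*

*Proof.* Call a node $(y,b)$ *good* if $|z^*-y|^2<\frac34\eta^2(b+1)$. The root is good. Suppose a good node records $\lambda^+<\lambda^*-\varepsilon$. Lemma 4 supplies a value $k$ with $k<\frac34(b+1)$, so $k\le b$. The corresponding child exists and is good. The budget $b$ decreases strictly along each branch, so some good node records $\lambda^+\ge\lambda^*-\varepsilon$.

For each $k$, the number of admissible vectors $\nu$ is at most
$$2^{3k/2}\sum_{\nu\in\mathbb Z^k}2^{-|\nu|_1}=2^{3k/2}\,3^k<9^k .$$
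Let $S(b)$ be the largest number of nodes in a tree with budget $b$. Then $S(0)=1$ and $S(b)\le1+\sum_{k=1}^b9^kS(b-k)$. By induction, $S(b)\le1+\frac9{10}19^b\le19^b$ for $b\ge1$. Finally, $b_0\le32r/3\le11r$. ∎

### 6.2. Complexity of barrier-certificate synthesis

**Theorem 4 (Synthesis in time exponential only in the inverse margin).** *Given a barrier program (3) with rational data and a rational $\varepsilon>0$, put*
$$r=\begin{cases}R_aR_s/\varepsilon&\text{if the program is balanced,}\\[2pt]2^d\,(R_aR_s/\varepsilon)^2&\text{otherwise.}\end{cases}$$
*A deterministic algorithm computes an exactly feasible rational solution with $\lambda\ge\lambda^*-\varepsilon$. It solves at most $19^{11r}$ LMI problems and runs in time $2^{O(r)}$ times a polynomial in the bit size of the BMI and of $\varepsilon$. In particular, it either returns a strict barrier certificate from the template, with its SOS proof, or establishes that $\lambda^*\le\varepsilon$.*

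*Proof.* Apply Theorem 3 to the DC problem of Lemma 2, with accuracy $\varepsilon$ in the balanced case and $\varepsilon/2$ otherwise. It remains to bound the work at one node.

For step 1, we minimize the convex function $u\mapsto\lambda_{\max}(\mathcal F_y(u))$ on $C$. We also maximize the concave function $Z\mapsto\min_{u\in C}\langle Z,\mathcal F_y(u)\rangle$ on $\mathcal D$. The two optimal values agree.

Both sets have polynomial-time membership tests and explicit inner and outer balls within their affine hulls. On such a set, a convex function given by an evaluation oracle can be minimized to any accuracy in polynomial time [11, Theorem 4.3.13]. One application of this result evaluates the second function, and further applications optimize both functions.

Moving the two solutions slightly towards the centres of the inner balls and rounding makes them exactly feasible. Every node satisfies $|y|\le\frac32\eta b_0$, so one grid with polynomially many bits serves at all nodes. We take for $-\lambda^+$ a close rational upper bound on $\lambda_{\max}(\mathcal F_y(u^+))$.

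For step 2, run Jacobi's eigenvalue method with each rotation replaced by a nearby rational rotation. In polynomial time, this yields a rational orthonormal basis in which the off-diagonal part of $P_Z$ has norm at most $\kappa/N$. Add $\kappa/N$ to each diagonal entry and sort the results to obtain the $\mu_i$.

Each $y$ is a sum of at most $b_0$ steps of polynomial bit size. The work per node is therefore polynomial in the input size and in $r$. ∎

**Remark 3 (Scope).** The margin is measured relative to the coefficient norms, and it may decrease with $n$. The theorem can still give a large saving in that situation. For instance, a quadratic bounded by one on the unit ball has coefficient norm $O(\sqrt n)$. For quadratic $B$ and $v$ of this size, the exponent is $O(n/\varepsilon)$, although there are $\Theta(n^2)$ parameters. When $r$ is much larger than the number of parameters, bisection can be preferable. Programs with $\lambda^*=0$ yield no certificate through Theorem 4.

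### 6.3. The exact invariant barrier-certificate condition

Let $X=\mathbb R^n$ and $B_a=\langle a,\mathbf m(x)\rangle$, where $\mathbf m$ is any vector of polynomials. A parameter $a$ is *valid* if $B_a$ satisfies Definition 1. A *validity check* either confirms this or returns a state $x$ at which one of the three conditions fails. Such checks can be carried out by quantifier elimination [1, 4].

The weak completeness theorem of [1] assumes that some parameter has a neighbourhood of valid parameters. Under this assumption, the cost of the search depends only on the relative size of the neighbourhood.

**Theorem 5 (Dimension-free weak completeness).** *Suppose that $|a^*|\le1$ and that every parameter within distance $\rho$ of $a^*$ is valid. Given $\rho$, a deterministic algorithm finds a valid parameter with at most $\frac32\cdot3^{2/\rho^2}$ validity checks.*

*Proof.* Let $a$ be invalid, with counterexample $x$. We compute at most three unit vectors, one of which, $o$, satisfies
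$$\langle a^*-a,o\rangle\ge\rho/\sqrt2.\tag{8}$$
Put $\mathbf m_j=\mathcal L_f^j\mathbf m(x)$. Let $o_1=\mathbf m_0/|\mathbf m_0|$, or $o_1=0$ if $\mathbf m_0=0$.

*The initial condition fails.* Then $\langle a,o_1\rangle>0$. Validity of the ball gives $\langle a^*,o_1\rangle\le-\rho$. So $o=-o_1$ satisfies (8).

*Separation fails.* Then $\langle a,o_1\rangle\le0$, while $\langle a^*,o_1\rangle\ge\rho$. So $o=o_1$ satisfies (8).

*Consecution fails at order $i$.* Then $\langle a,\mathbf m_j\rangle=0$ for $j<i$, and $\langle a,\mathbf m_i\rangle>0$. Let $k\le i$ be the least index for which $\mathbf m_k$ is not a multiple of $\mathbf m_0$. Let $o_2$ be the normalized component of $\mathbf m_k$ orthogonal to $\mathbf m_0$. We have $\langle a,o_1\rangle=0$ and $\langle a,o_2\rangle\ge0$.

Every $a'$ with $\langle a',o_1\rangle=0$ and $\langle a',o_2\rangle>0$ violates consecution at $x$, at order $k$. The distance from $a^*$ to this set is thus at least $\rho$:
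$$\langle a^*,o_1\rangle^2+\min\big(0,\langle a^*,o_2\rangle\big)^2\ge\rho^2 .$$
Hence one of $o_1$, $-o_1$ and $-o_2$ satisfies (8).

Start from $a=0$. At each invalid node, branch to $a+\frac{\rho}{\sqrt2}\,o$ for each candidate $o$. By (8), one child decreases $|a^*-a|^2$ by at least $\rho^2/2$. So a valid parameter occurs at depth at most $2/\rho^2$ in this ternary tree. ∎

Theorem 5 uses no multipliers, no SOS degree bounds and no compactness assumption on the state space. It counts validity checks and does not bound the cost of an individual check.

## 7. Optimality of the exponent

The exponential time hypothesis (ETH) [12] implies that 3-SAT on $K$ variables cannot be decided in time $2^{o(K)}$. As in [13], our reduction stores truth values in the signs of template coefficients. As in [9], these coefficients have size about $K^{-1/2}$.

**Theorem 6 (Lower bound).** *Consider balanced barrier programs with $X=\mathbb R^n$, a quartic vector field, linear templates for $B$ and $v$, and $R_a=R_s=2$. Under ETH, no algorithm approximates their margin within $\varepsilon$ in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size. Unless $\mathrm P=\mathrm{NP}$, none does so in time polynomial in $1/\varepsilon$ and the input size.*

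*Proof.* Take a 3-CNF formula on $K\ge4$ variables, and put $\delta=1/\lceil\sqrt K\rceil$. Then $\delta\le\frac12$ and $\frac1{4K}\le\delta^2\le\frac1K$. For a clause $c$, let $\ell_c\in\mathbb Z^K$ be the sum of three vectors: $e_i$ for each positive literal on variable $i$, and $-e_i$ for each negative one.

*The system.* The state is $\mathbf x=(x_0,x,\zeta)$, with $x\in\mathbb R^K$ and one coordinate $\zeta_c$ per clause. All coordinates except $x_0$ are constant in time. We set $\dot x_0=\phi$, where
$$\phi=\delta^2\Big(\tfrac7{16}-K^2D-\tfrac1{32}|\mathbf b_2(\mathbf x)|^2\Big)-x_0^2,\qquad D=(|x|^2-1)^2+\sum_{i\ne j}x_i^2x_j^2 .$$
With $\mathbf p_c=(-\frac54\delta,-\ell_c)$, let
$$X_0=\Big\{\zeta\ge0,\ \ \sum_c\zeta_c=1,\ \ (x_0,x)=\sum_c\zeta_c\mathbf p_c\Big\},\qquad X_u=\{(1,0,0)\}.$$
We describe both sets by linear inequalities and the redundant inequality $12-|\mathbf x|^2\ge0$. The templates $B$ and $v$ are linear forms in $(x_0,x)$, and the multipliers $\sigma$ are non-negative constants. The Gram degrees are $d_1=d_3=1$ and $d_2=2$.

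*A satisfying assignment gives $\lambda^*\ge\delta^2/32$.* Let $\chi\in\{\pm1\}^K$ satisfy the formula. Put $S=\langle\chi,x\rangle$, $B=v=x_0+\delta S$ and $\lambda=\delta^2/32$. Then $|a|=|s|\le\sqrt2$.

We have $S^2=1+E$, where
$$E=(|x|^2-1)+\sum_{i\ne j}\chi_i\chi_jx_ix_j .$$
This is a sum of at most $K^2$ terms whose squares add up to $D$. By Lagrange's identity, $K^2D-E^2$ is SOS. Expanding $h_2=B^2-\phi$ gives
$$h_2-\lambda|\mathbf b_2|^2=2\big(x_0+\tfrac\delta2S\big)^2+\delta^2\big(E+\tfrac14\big)^2+\delta^2\big(K^2D-E^2\big),$$
which is SOS.

Each clause has $\langle\chi,\ell_c\rangle\ge-1$, so $B(\mathbf p_c)\le-\delta/4$. The identity
$$-B-\tfrac\delta4=\sum_c\zeta_c\big(-B(\mathbf p_c)-\tfrac\delta4\big)+\tfrac\delta4\Big(\sum_c\zeta_c-1\Big)-\Big\langle a,\,(x_0,x)-\sum_c\zeta_c\mathbf p_c\Big\rangle$$
expresses $-B-\delta/4$ as a non-negative combination of the linear inequalities defining $X_0$. Use these multipliers, and the multiplier $\lambda$ for the redundant inequality. Then
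$$h_1-\lambda|\mathbf b_1|^2=\delta/4-13\lambda\ge0 .$$
In the same way, $B=1$ on $X_u$ gives $h_3-\lambda|\mathbf b_1|^2=1-13\lambda\ge0$. All multipliers and Gram entries are polynomially bounded, so a bound $R_w$ of polynomial bit length suffices.

*A certificate gives a satisfying assignment.* Suppose $B=a_0x_0+\sum_ia_ix_i$ satisfies Definition 1. Separation gives $a_0>0$, and we normalize $a_0=1$.

Suppose $|a_i|<\delta/2$ for some $i\ge1$. At $\mathbf x=(-a_i,e_i,0)$ we have $B=0$, $D=0$ and $|\mathbf b_2|^2\le6$. Therefore
$$\mathcal L_fB=\phi>\delta^2\big(\tfrac7{16}-\tfrac3{16}-\tfrac14\big)=0,$$
which violates consecution. So $|a_i|\ge\delta/2$ for all $i\ge1$.

If the assignment $\chi_i=\operatorname{sign}a_i$ falsified a clause $c$, then $B(\mathbf p_c)\ge-\frac54\delta+\frac32\delta>0$. This violates the initial condition at $(\mathbf p_c,e_c)\in X_0$. Hence $\chi$ satisfies the formula.

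*Conclusion.* Satisfiable formulas give $\lambda^*\ge1/(128K)$. Unsatisfiable formulas admit no invariant barrier certificate in the template, so they give $\lambda^*\le0$. Approximation within $\varepsilon=1/(300K)$ distinguishes the two cases. The instance has size polynomial in $K$, and both claims follow. ∎

## 8. Related work

Barrier certificates were introduced by Prajna and Jadbabaie [2], and Kong et al. [3] relaxed their convex condition by allowing a fixed constant multiplier. Completeness results for semidefinite programming, such as [24], concern certificates that already satisfy a convex condition of this kind. Unknown polynomial multipliers were treated by BMI methods in [5, 6].

Our starting point is Wang et al. [1], who build on the invariance criterion of [4] and the convex–concave method of [8]. We use their formulation and their convex sub-problem. What we add is the concavity bound, the global guarantees that follow from it, and the matching lower bound. Iteration bounds for the unperturbed DC algorithm, such as [19], concern approximate stationarity.

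Global BMI algorithms branch on the variables that occur in products [14, 15]. Their worst-case bounds are exponential in the number of variables branched on. For a single non-convex objective, the relevant directions can be chosen in advance. Vavasis [16] uses the negative eigenspace of a quadratic objective. Shi and Wu [17] use the leading eigenspace of an operator of bounded Frobenius norm. Pirani [18] bounds the number of sub-problems for a scalar DC objective by packing numbers in a curvature metric. In a barrier program, the concave direction changes with the state, and these directions span the whole space of template parameters. This is why our algorithms choose a new subspace from the dual solution at every step.

The closest technique is that of Diakonikolas, Kane and Manurangsi [9]. They learn halfspaces of margin $\gamma$ in time $2^{\tilde O(1/\gamma^2)}\cdot\mathrm{poly}$ by guessing, in stages, projections onto leading eigenspaces of the second-moment matrix of misclassified points. Algorithm 2 follows this plan. The gap inequality supplies the matrix that replaces their second-moment matrix, and the lattice steps avoid a logarithmic factor in the exponent.

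The distance potential goes back to the analysis of the perceptron [20]. Algorithm 1 resembles Schöning's random walk for satisfiability [21], in that a short run succeeds with small but controlled probability. Theorem 2 combines exponentiated-gradient updates [22] with Gaussian sign rounding [10].

Berger and Sankaranarayanan [13] synthesize polyhedral Lyapunov functions by branching on counterexamples. As in Theorem 5, they assume a ball of valid parameters. They bound the depth of their tree by a volume argument, so the depth grows with the number of parameters but only logarithmically with $1/\rho$. In Theorem 5, the depth is $2/\rho^2$ for any number of parameters.

## 9. Conclusion

The BMIs of balanced barrier-certificate problems have a concave part whose trace is bounded independently of the dimension. For fixed Euclidean bounds on the coefficients, they can therefore be solved to global accuracy $\varepsilon$ in time $2^{O(1/\varepsilon)}\cdot\mathrm{poly}$, and this exponent is optimal under ETH. The local DCP iteration achieves the same exponent, counted in exactly solved sub-problems, after a random perturbation and restarts. For the exact invariance condition, the number of validity checks depends only on the relative radius of a ball of valid parameters.

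We do not know whether the exponent $1/\varepsilon^2$ is necessary for unbalanced programs. Our lower bound also concerns certificates from the given template, so it leaves open whether safety can be proved faster with a certificate of another form.
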